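\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Rs}{R_{\mathrm{stat}}}
\newcommand{\Rp}{R_{\mathrm{poly}}}

\begin{document}

\title{The Computational Price of Nuisance Error in Conditional Difference Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately personalized treatment effects can be learned in polynomial time when the propensity score is known only approximately. The effect is an unknown monotone function of a linear score, with values in $[-L,L]$, and the covariate distribution is arbitrary. If the propensity and outcome models have uniform errors $\delta$ and $\beta$, the best mean squared error with unlimited computation is the doubly robust product $(\delta\beta)^2$. We prove that in polynomial time it is exactly $4\delta\beta(L-\delta\beta)$ for $\delta\beta\le L/2$, assuming subexponential hardness of learning with errors. Thus no efficient estimator attains the product rate in this model. This is one case of a formula for the polynomial-time minimax risk under a general loss, which is attained by calibrated least squares. For the positive/neutral/negative model of Goh and Rudin, with propensity odds known up to a factor $\Gamma\le2$, the best misclassification rate is $0$ with unlimited computation and $1-1/\Gamma$ in polynomial time.
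\end{abstract}

\section{Introduction}

Deciding which patients should receive a drug, or which defendants should enter a program, requires an estimate of the treatment effect as a function of the covariates. With observational data, the treatment and control groups must first be reweighted by a density ratio or propensity score, and that weight is never exactly right. We would therefore like a method that is insensitive to errors in the weights and can also be computed efficiently.

Goh and Rudin \cite{GR} pursued both goals. They classify effects as positive, neutral or negative by thresholding one linear score, they fit the score by one convex program, and they argue that the density ratio should hardly matter when effects can be predicted well. The later theory of doubly robust and orthogonal learning \cite{NW,Kennedy,FS} made insensitivity quantitative: errors in the nuisance models enter the error of the estimated effect only at second order, typically as a product. For average effects and related functionals, such rates are statistically optimal when the nuisance models are black boxes \cite{BKW,JS}. The guarantees for personalized effects, however, assume that a final regression problem can be solved. For linear effects this is ordinary least squares. For an effect that is a threshold or other monotone function of a linear score, it is a nonconvex problem.

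This work shows that for such effects the two goals conflict, and finds the exact cost of efficiency. Our results differ from those above in three ways.

1) The lower bound applies to every polynomial-time method, whatever its surrogate loss, kernel or output format. It rests on a standard cryptographic assumption. With nuisance errors $\delta$ and $\beta$, the best root mean squared error is $\delta\beta$ statistically but of order $\sqrt{\delta\beta}$ in polynomial time. When $\delta=\beta$, a second-order error becomes a first-order error.

2) The bound is attained, including its constant, by a polynomial-time algorithm. The algorithm needs no margin, no smoothness of the link, and no condition on the covariate distribution.

3) The answer has the same form for every loss. Nuisance error confines the effect of a unit to an interval. With unlimited computation, both ends of the interval can be enforced for nearly every unit. In polynomial time, one end can be enforced for nearly every unit and the other only on average. A small subgroup with a very large effect can therefore go undetected.

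Computational hardness has appeared before in connection with inaccurate propensities. Kalavasis et al.\ \cite{KMZ} show that it is NP-hard to select the best member of a family of coarsened weighting estimators of the average effect. That result concerns optimization within one family of estimators.

Technically, the closest work concerns halfspaces with Massart noise. Error equal to the noise bound is achievable efficiently \cite{DGT}. This is optimal for statistical query algorithms \cite{DK,NT}, and Diakonikolas et al.\ \cite{DKMR} proved it optimal up to a constant factor under learning with errors. Together with our Lemma~\ref{lem:sim}, their theorem would already give the order of our squared error bound for fixed nuisance errors. The exact formula needs a sharper construction. Ours borrows mixtures of lattices with varying periods from \cite{DK,DKMR}, and it aims at the domination property that Nasser and Tiegel \cite{NT} obtained for statistical queries. We turn label noise into confounding by a random-sign argument in the style of Robins and Ritov \cite{RR}.

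Our algorithm is related to methods for single-index models with Lipschitz links and bounded norms \cite{Kalai,KKKS,GGKS}. It combines the multicalibration loop of \cite{HKRR} with outlier removal as in \cite{DV}, and it treats all losses by post-processing one predictor, as in \cite{Omni}. The new step is to identify exactly what such a predictor certifies about the effects when its labels are biased.

\section{Problem Setting}\label{sec:setting}

Each unit has covariates $X\in\mathbb{Z}^d$ with $\|X\|_\infty\le2^B$, a treatment indicator $W\in\{-1,1\}$, and potential outcomes $Y^T,Y^C\in\{-1,1\}$. We observe $Y=Y^T$ if $W=1$ and $Y=Y^C$ otherwise. There is no hidden confounding: $W$ is independent of $(Y^T,Y^C)$ given $X$. Define
$$\tau(x)=\tfrac12\E[Y^T-Y^C\mid x],\qquad b(x)=\tfrac12\E[Y^T+Y^C\mid x],\qquad e(x)=\Prob(W=1\mid x).$$
Fix a compact set $\mathcal T\subseteq[-1,1]$ of possible effects. We assume that
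$$\tau(x)=u(\langle w,x\rangle)$$
for an unknown vector $w$ and an unknown nondecreasing function $u:\mathbb R\to\mathcal T$.

The nuisance functions $e$ and $b$ are arbitrary, except that they are close to given working models. We first take the working propensity to be $1/2$, as it is after the two groups have been balanced. The working outcome model $\hat b$ takes $B$-bit values in $[-1,1]$. We assume that for all $x$,
$$|2e(x)-1|\le\delta,\qquad |b(x)-\hat b(x)|\le\beta(\tau(x)).$$
Here $0<\delta<1$, so the propensity odds are known up to the factor $\Gamma=(1+\delta)/(1-\delta)$. The function $\beta$ is $1$-Lipschitz with $0\le\beta(t)\le1-|t|$ on $\mathcal T$. A constant $\beta$ describes an outcome model of known accuracy. The choice $\hat b=0$, $\beta(t)=1-|t|$ describes having no outcome model, since the bound then holds automatically.

The doubly robust pseudo-outcome $Z=W(Y-\hat b(X))$ has conditional mean $g=\tau+(2e-1)(b-\hat b)$. Writing $t^\pm=t\pm\delta\beta(t)$, we have
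\begin{equation}\label{eq:band}
\tau(x)^-\le g(x)\le\tau(x)^+ .
\end{equation}
Both $t^-$ and $t^+$ are strictly increasing in $t$.

A learner receives independent units, with their values of $\hat b$, and the covariates $X$ of a new unit. It outputs a possibly random action $a$ from a finite set or a compact interval. It incurs a continuous loss $\ell(a,\tau(X))\in[0,\bar\ell]$. Its \emph{risk} is the supremum of its expected loss over all $d$, $B$ and all instances of the model. We compare two quantities:
\begin{itemize}
\item $\Rs$, the infimum of the risk over learners that use $\mathrm{poly}(d,B)$ units;
\item $\Rp$, the infimum of the risk over learners that run in time $\mathrm{poly}(d,B)$.
\end{itemize}
The polynomials may be arbitrarily large, so both quantities isolate the part of the error that is due to the nuisance models.

\medskip\noindent\textbf{Other working propensities.} Suppose that we are given $\hat e(x)\in[e_0,1-e_0]$ for a fixed $e_0>0$, with odds within a factor $\Gamma$ of the true odds. Keep each treated unit with probability $e_0/\hat e(x)$ and each control unit with probability $e_0/(1-\hat e(x))$. The retained units follow the model above. If $\xi(x)\in[-\delta,\delta]$ is the mean of $W$ among them, their covariate distribution is tilted by the factor
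$$\frac{e}{\hat e}+\frac{1-e}{1-\hat e}=\frac{2}{1+\xi(2\hat e-1)},$$
whose largest and smallest values differ by a factor of at most $\Gamma$. Hence allowing general $\hat e$ multiplies each risk by a number between $1$ and $\Gamma=1+O(\delta)$.

\medskip
Our computational lower bounds use the learning with errors (LWE) problem \cite{Regev}. A \emph{null sample} $(\mathbf a,y)$ is uniform on $[0,1)^n\times[0,1)$. In a \emph{planted sample}, $\mathbf a$ is uniform and $y=\langle\mathbf a,s\rangle+\eta \bmod 1$. The secret $s$ is uniform on $\{-1,1\}^n$ and common to all samples, and $\eta$ is an independent centered Gaussian with standard deviation $O(n^{-10})$.

\begin{assumption}\label{lwe}
No algorithm running in time $2^{O(n^{2/3})}$ distinguishes planted samples from null samples with advantage $2^{-n^{2/3}}$ for all large $n$.
\end{assumption}

This follows from the standard subexponential hardness of LWE; see \cite[Assumption 2.4 and Lemma 2.5]{DKMR}. As is customary in cryptography, we allow the distinguishing algorithm to be non-uniform.

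\section{The Exact Polynomial-Time Risk}

Consider a group of units whose pseudo-outcomes appear to have constant mean $v$. The question is which distributions of effects could be hiding in that group.

\begin{definition}\label{def:laws}
Let $\pi$ be a probability distribution on $\mathcal T$, and let $t\sim\pi$. We call $\pi$
\begin{align*}
\text{an upper law at $v$}&\quad\text{if}\quad t^+\ge v\text{ almost surely and }\ \E\, t^-\le v,\\
\text{a lower law at $v$}&\quad\text{if}\quad t^-\le v\text{ almost surely and }\ \E\, t^+\ge v.
\end{align*}
Let $\mathcal K_v$ be the convex hull of the upper and lower laws at $v$. Let $\mathcal S_v$ be the set of laws under which $t^-\le v\le t^+$ almost surely.
\end{definition}

Let $\ell^*(\pi)=\min_a\E_{t\sim\pi}\,\ell(a,t)$ be the loss of the best single action, and put
$$S(\delta)=\max_{v,\ \pi\in\mathcal S_v}\ell^*(\pi),\qquad V(\delta)=\max_{v,\ \pi\in\mathcal K_v}\ell^*(\pi).$$

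\begin{theorem}\label{thm:main}
For every $\mathcal T$, $\beta$, $\ell$ and $\delta$ as in Section~\ref{sec:setting}:
\begin{enumerate}
\item[(a)] $\Rs=S(\delta)$.
\item[(b)] $\Rp\le V(\delta)$.
\item[(c)] Under Assumption~\ref{lwe}, $\Rp\ge V(\delta')$ for every $0<\delta'<\delta$.
\end{enumerate}
\end{theorem}

Thus $\Rp=V(\delta)$ wherever $V$ is left-continuous. Since $V$ is nondecreasing, there are at most countably many exceptions, and there are none in the examples below. All proofs are in the appendix.

The first corollary gives the cost of efficiency for doubly robust estimation.

\begin{corollary}\label{cor:mse}
Let $\mathcal T=[-L,L]$, let $\beta\le1-L$ be constant, and suppose that $0<\rho:=\delta\beta\le L/2$. Under Assumption~\ref{lwe}, the squared loss $(a-t)^2$ has
$$\Rs=\rho^2,\qquad \Rp=4\rho(L-\rho).$$
For the absolute loss $|a-t|$, unconditionally, $\rho=\Rs\le\Rp\le3\rho$.
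\end{corollary}

The product rate survives in absolute error but not in squared error. This is because an efficient learner can be badly wrong on a subgroup whose size is of order $\rho$. Such subgroups are often the ones that a personalized analysis is meant to find.

The lower bound persists when the nuisance errors vanish at any polynomial rate.

\begin{theorem}\label{thm:rate}
Fix $L,c,\varepsilon>0$. In Corollary~\ref{cor:mse}, let $\delta$ and $\beta$ depend on $d$, with $d^{-c}\le\rho\le L/2$. Under Assumption~\ref{lwe}, no polynomial-time learner has mean squared error at most $(1-\varepsilon)\,4\rho(L-\rho)$ on all instances for all large $d$. This holds even if $\tau$ is known to equal $L$ on a halfspace and $-L$ elsewhere.
\end{theorem}

For example, take $N=d^{10}$ units and the customary nuisance rates $\delta=\beta=N^{-1/4}$. For these two-valued effects, least squares on $Z$ has mean squared error $O(\rho^2+d\log N/N)=O(N^{-0.9}\log N)$, by the usual bound for classes of VC dimension $O(d)$ \cite[Theorem 11.5]{GKKW}. No polynomial-time estimator achieves $o(N^{-1/2})$.

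We now return to the model of \cite{GR}, in its most favorable case. Suppose that the individual effect $(Y^T-Y^C)/2$ equals $1$, $0$ or $-1$ according to whether an affine score is at least $1$, in $(-1,1)$, or at most $-1$. No outcome model is given. The observed distributions are then those of our model with $\mathcal T=\{-1,0,1\}$, $\hat b=0$ and $\beta(t)=1-|t|$. The conditional-difference loss $l_{0-1}$ of \cite{GR} charges a real prediction $a$ the amounts $\ind_{a\le0}$, $\ind_{|a|\ge1}$ and $\ind_{a\ge0}$ on positive, neutral and negative units, respectively.

\begin{corollary}\label{cor:gr}
In this model, $\Rs=0$ for every $\Gamma<\infty$, both for $l_{0-1}$ and for misclassification of the three classes. Under Assumption~\ref{lwe}, $\Rp=(1-1/\Gamma)/4$ for $l_{0-1}$, and for misclassification
$$\Rp=\begin{cases}1-1/\Gamma,&\Gamma\le2,\\[2pt] 1-\frac19\left(\sqrt{1-1/\Gamma}+\sqrt{1+2/\Gamma}\right)^2,&\Gamma\ge2.\end{cases}$$
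\end{corollary}

The intuition of \cite{GR} is therefore statistically correct: when effects are perfectly predictable, any bounded error in the density ratio is harmless. However, no efficient method can take full advantage of this. If the odds may be off by a factor of $1.25$, every polynomial-time method can be made to misclassify nearly one unit in five.

\section{Conditional Difference Calibration}\label{sec:alg}

The algorithm behind Theorem~\ref{thm:main}(b) fits a predictor $f$ of $Z$ with finitely many values. We call $\{f=v\}$ a \emph{cell}. The goal is that within each cell, the residual $Z-v$ is nearly uncorrelated with every affine function, relative to the size of that function.

Let $\kappa\in(0,1/4)$ be an accuracy parameter and $m$ a sample size. Write $\bar x=(x,1)$ and $\bar d=d+1$, and set
$$\Lambda=\left\lceil 2\bar d^{\,2}\ln(m\bar d\,4^B)/\kappa\right\rceil,\qquad\gamma=\frac{\kappa}{6\Lambda}.$$
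Let $\mathcal G$ be the set of multiples of $1/\lceil8/\gamma^2\rceil$ in $[-2,2]$.

\medskip\noindent\textbf{Auditing a Cell.} The input is $m$ units from the cell $\{f=v\}$.
\begin{enumerate}
\item Let $\Sigma=\sum_i\bar x_i\bar x_i^\top$, summed over the remaining units, and let $E=\{x:\bar x\bar x^\top\preceq(\Lambda/m)\Sigma\}$. While some remaining unit lies outside $E$, delete it and recompute $\Sigma$ and $E$.
\item Compute a least squares coefficient $\hat\theta$ of $Z-v$ on $\bar x$ over the remaining units.
\item If $\hat\theta^\top\Sigma\hat\theta\le16\gamma^2\Lambda m$, the cell \emph{passes}. Otherwise, scale $\hat\theta$ by a power of two to get $\theta$ with $\|\theta\|_E\in(1/2,1]$, where $\|\theta\|_E^2=(\Lambda/m)\,\theta^\top\Sigma\theta$. Return $\phi(x)=\langle\theta,\bar x\rangle\ind_E(x)$.
\end{enumerate}

\noindent\textbf{Main Loop.} Start with $f=0$. In each round, draw $\lceil2m|\mathcal G|/\kappa\rceil$ fresh units. Audit every cell that receives at least $m$ of them, using the first $m$. If all audited cells pass, stop. Otherwise choose one cell that returned a function $\phi$, and on that cell replace $f(x)$ by the point of $\mathcal G$ nearest to $v+\gamma\phi(x)$. Run at most $\lceil32|\mathcal G|/(\kappa\gamma^2)\rceil+1$ rounds. To evaluate $f$ at a new point, replay the updates.

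\medskip\noindent\textbf{Choosing an Action.} For a new unit with $f(x)=v$, play a randomized action that is minimax against a slight enlargement of $\mathcal K_v$. Only this last step uses the loss or the error bounds $\delta$ and $\beta$.

\section{Generalization Bound}

The following bound describes what the fitted predictor certifies about the population. The error on the right of \eqref{eq:cert} scales with $h$ itself, which is why no margin is needed.

\begin{theorem}\label{thm:gen}
For a suitable $m=\mathrm{poly}(d,B,1/\kappa)$, the main loop runs in time $\mathrm{poly}(d,B,1/\kappa)$. With probability at least $1-\kappa$, there are sets $A_v\subseteq\{f=v\}$ of total probability at least $1-3\kappa$ such that, for every affine function $h$ and every $A_v$ of positive probability,
\begin{equation}\label{eq:cert}
\big|\E[(g(X)-v)\,h(X)\mid A_v]\big|\le\kappa\,\E\big[\,|h(X)|\mid A_v\big].
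\end{equation}
If the audit is replaced by exhaustive search over halfspaces, the loop uses $\mathrm{poly}(d,1/\kappa)$ units. With probability at least $1-\kappa$, cells of total probability at least $1-\kappa$ then satisfy, for every open or closed halfspace $H$,
\begin{equation}\label{eq:cert2}
\big|\E[(g(X)-v)\ind_H(X)\mid f=v]\big|\le\kappa^2 .
\end{equation}
\end{theorem}

The gap in Theorem~\ref{thm:main} is the gap between these two certificates. The first leads to $\mathcal K_v$ and the second to $\mathcal S_v$.

\section{Discussion}

For monotone single-index effects, we have found the exact effect of nuisance error on the minimax risk, with and without a polynomial bound on running time. Accurate propensities have a computational value beyond their statistical value. In the model of Corollary~\ref{cor:gr}, the limiting statistical risk does not depend on their accuracy at all, while the polynomial-time risk is determined by it.

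The lower bounds are worst-case statements. They use highly structured covariates and irregular nuisance functions, and further assumptions on either may restore the product rate. The upper bound uses uniform bounds on the nuisance errors, and we have not tried to optimize its polynomial. Finding natural covariate distributions under which the product rate is efficiently attainable is an open direction.

\newpage
\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

\section{Proof of Theorem 1}

The proof has five steps. Steps 1 and 2 derive the upper bounds from Theorem~\ref{thm:gen}, which is proved at the end of the appendix. Steps 3 to 5 give the lower bounds.

\subsection{1. What an affine certificate says about the effects}

Define $\mathcal K_v^\kappa$ and $\mathcal S_v^\kappa$ as in Definition~\ref{def:laws}, with $t^+$ replaced by $t^++\kappa$ and $t^-$ by $t^--\kappa$.

\begin{lemma}\label{lem:split}
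If \eqref{eq:cert} holds, then the law of $\tau(X)$ given $A_v$ belongs to $\mathcal K_v^\kappa$.
\end{lemma}

\begin{proof}
All expectations are conditional on $A_v$. The functional $h\mapsto\E[(g-v)h]$ has norm at most $\kappa$ on the affine functions, viewed as a subspace of $L_1$. By the Hahn--Banach theorem it is represented by a function bounded by $\kappa$. Subtracting that function from $g$ gives $\tilde g$ with $|\tilde g-g|\le\kappa$ and $\E[(\tilde g-v)h]=0$ for every affine $h$. In particular $\E\tilde g=v$.

Take $h=\langle w,X\rangle$, and let $h_1<\dots<h_k$ be its values of positive probability. If $k=1$, then $\tau$ is constant, and \eqref{eq:band} gives $\tau^--\kappa\le v\le\tau^++\kappa$, which suffices. If $k\ge2$, then
$$0=\E[(\tilde g-v)h]=\sum_{j<k}(h_{j+1}-h_j)\,\E[(\tilde g-v)\ind_{h>h_j}].$$
Hence $\E[\tilde g\mid h>h_j]\le v$ for some $j<k$, and therefore $\E[\tilde g\mid h\le h_j]\ge v$. By \eqref{eq:band},
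$$\E[\tau^-\mid h>h_j]\le v+\kappa,\qquad \E[\tau^+\mid h\le h_j]\ge v-\kappa .$$
Since $\tau^+$ is nondecreasing in $h$, the second inequality implies $\tau^+\ge v-\kappa$ everywhere on $\{h>h_j\}$. Likewise the first implies $\tau^-\le v+\kappa$ everywhere on $\{h\le h_j\}$. So, with slack $\kappa$, the effect has an upper law on the first event and a lower law on the second.
\end{proof}

\subsection{2. Upper bounds on $\Rp$ and $\Rs$}

Let $V^\kappa$ be the maximum of $\ell^*$ over $\bigcup_v\mathcal K_v^\kappa$. The probability measures on $\mathcal T$ form a weakly compact set, $\ell^*$ is weakly continuous, and the conditions defining upper and lower laws are closed jointly in $(\pi,v,\kappa)$. Taking convergent subsequences of $v$, of the two laws and of their mixing weight shows that $V^\kappa\to V(\delta)$ as $\kappa\to0$.

For each of the finitely many multiples $\bar v$ of $\kappa$ in $[-3,3]$, the set $\mathcal K_{\bar v}^{2\kappa}$ is convex and compact. By the minimax theorem, some randomized action has expected loss at most $V^{2\kappa}+\kappa$ against all of its members. By continuity we may take this action to have finite support and rational parameters. These actions form a table that does not depend on $d$ or $B$.

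When $f(x)=v$, use the entry for the nearest $\bar v$. Since $\mathcal K_v^\kappa\subseteq\mathcal K_{\bar v}^{2\kappa}$, Theorem~\ref{thm:gen} and Lemma~\ref{lem:split} bound the risk by $V^{2\kappa}+\kappa+4\kappa\bar\ell$. Letting $\kappa\to0$ proves (b).

Now suppose that a cell satisfies \eqref{eq:cert2}. The sets $\{\tau^->v+\kappa\}$ and $\{\tau^+<v-\kappa\}$ are halfspaces of the covariate domain. On the first $g-v>\kappa$, and on the second $g-v<-\kappa$, so each has conditional probability at most $\kappa$. On the rest of the cell, the law of $\tau$ belongs to $\mathcal S_v^\kappa$. The same argument with $\mathcal S$ in place of $\mathcal K$ gives $\Rs\le S(\delta)$.

\subsection{3. Turning biased labels into observational data}

Let $(X_0,Z)$ be a random pair, where $X_0$ is a bounded integer vector and $Z\in\{-1,1\}$. Let $\tau(X_0)=u(\langle w,X_0\rangle)$ be as in Section~\ref{sec:setting}, and suppose that $g=\E[Z\mid X_0]$ satisfies \eqref{eq:band}. A \emph{simulated unit} is formed by drawing an independent uniform tag $U\in\{0,1\}^n$ and an independent uniform sign $W$, and setting
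$$X=(X_0,U),\qquad Y=WZ,\qquad \hat b=0.$$

\begin{lemma}\label{lem:sim}
Suppose that a learner uses $N$ units and has expected loss at most $r$ on every instance with effect $\tau$. When it is run on simulated units, $\E\,\ell(a,\tau(X_0))\le r+\bar\ell N^22^{-n}$.
\end{lemma}

\begin{proof}
For each function $\sigma:\{0,1\}^n\to\{-1,1\}$, define an instance with the same covariate distribution, effect $\tau$, working model $\hat b=0$, and
$$2e(X)-1=\delta\sigma(U),\qquad b(X)=\sigma(U)\,\frac{g(X_0)-\tau(X_0)}{\delta}.$$
Then $|b|\le\beta(\tau)\le1-|\tau|$, so binary potential outcomes with means $b\pm\tau$ exist and the instance is valid. In it,
$$\E[W\mid X]=\delta\sigma(U),\qquad \E[Y\mid X]=b+\delta\sigma(U)\tau,\qquad \E[WY\mid X]=g.$$
These three moments determine the law of $(W,Y)$ given $X$. Averaging over a uniform sign $\sigma(U)$ turns them into $0,0,g$, which are the moments of a simulated unit.

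Choose $\sigma$ uniformly at random. Given covariates with distinct tags, the $N$ signs are independent, so the training data have exactly the simulated law. Tags collide with probability at most $N^22^{-n}$. The test covariates and their effect do not depend on $\sigma$, so averaging the learner's guarantee over $\sigma$ proves the claim.
\end{proof}

To finish (a), let $\pi\in\mathcal S_v$ and draw a constant effect $t\sim\pi$. Take $X_0=0$ and let $Z$ have mean $v$. The simulated data do not depend on $t$, so every learner with risk $r$ satisfies $\ell^*(\pi)\le r+\bar\ell N^22^{-n}$. Since $N=\mathrm{poly}(n)$, letting $n\to\infty$ gives $\Rs\ge S(\delta)$.

\subsection{4. Hiding a subgroup in LWE samples}

\begin{lemma}\label{lem:hide}
There is a cube $\mathcal C\subset\mathbb Z^{n+1}$ with entries $O(n^8)$, and a polynomial-time sampler that turns a bit $J$ and fresh LWE samples into a point $c\in\mathcal C$, with the following properties. On null samples, $c$ is uniform on $\mathcal C$ for either value of $J$. On planted samples with secret $s$, the law of $c$ is within total variation $e^{-\Omega(n)}$ of a law $Q_J$. There is a polynomial of degree $O(\sqrt n\log^2n)$ whose positivity set $H$ satisfies
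$$Q_0(H)=0,\qquad Q_1(H)=1-o(1),\qquad Q_1(c)\le(1+o(1))\,Q_0(c)\ \text{ for all }c\notin H.$$
All estimates are uniform in $s$ and $c$.
\end{lemma}

The idea is to encrypt $J$ with a slightly random modulus. Along the secret direction, each $Q_J$ is then supported on intervals that widen with their distance from the origin. The intervals of $Q_1$ are shifted, while those of $Q_0$ widen a little faster. They are disjoint near the origin, where nearly all the mass lies, and nested far from it.

\begin{proof}
Let $n$ be large and $\lambda=\lceil\ln n\rceil$. Set
\begin{gather*}
K=n^5,\qquad M=2n^3+1,\qquad\omega=n^2,\qquad D_1=\lambda n^3,\qquad D_0=(\lambda+1)n^3,\\
k_0=\lambda\lceil\sqrt n\rceil,\qquad\Delta=3k_0D_0,\qquad k_1=\Delta/(D_0-D_1)=3(\lambda+1)k_0 .
\end{gather*}
Let $\mathcal C$ consist of the integer points $c=(c_0,\bar c)$ with $\|c\|_\infty<M(K-D_0)/2$. Give each integer $|\nu|\le D_J$ the weight $\alpha_J(\nu)=1$, except that $\alpha_0(\pm D_0)=\omega$.

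\medskip\noindent\emph{The sampler.} In one attempt, we independently draw $\nu$ with probability proportional to $\alpha_J(\nu)$, a uniform $i\in\{0,\dots,\omega-1\}$, and an integer $\zeta$ with mass function $\varphi(\zeta)\propto(1-n^{-2})^{|\zeta|}$. Put $q=M(K+\nu)$. From a fresh sample $(\mathbf a,y)$, form
$$\bar c=\lfloor q\mathbf a\rfloor,\qquad c_0=\lfloor qy\rfloor+M(i+J\Delta)+\zeta,$$
and reduce all coordinates modulo $q$ into $(-q/2,q/2]$. Accept if $c\in\mathcal C$. After $n$ rejected attempts, output a uniform point of $\mathcal C$. On null samples, $c$ is uniform modulo $q$ given $(\nu,i,\zeta)$, so the output is uniform on $\mathcal C$.

\medskip\noindent\emph{The planted law.} On planted samples, each coordinate of $c$ is still uniform modulo $q$. An attempt is therefore accepted with probability $1-O(nD_0/K)=1-o(1)$. Also $\lfloor qy\rfloor\equiv\langle\bar c,s\rangle+\eta'\pmod q$, where
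$$\eta'=\big\lfloor\langle q\mathbf a-\lfloor q\mathbf a\rfloor,s\rangle+q\eta\big\rfloor .$$
If $|\eta|\le n^{-9}$, then $|\eta'|\le n+2$. Call an attempt \emph{good} if $|\eta|\le n^{-9}$ and $|\eta'+\zeta|\le n^3$. This fails with probability $e^{-\Omega(n)}$. Let $Q_J$ be the law of $c$ in an attempt conditioned on being good and accepted. The total variation claim follows.

For $c\in\mathcal C$, write uniquely
$$c_0-\langle\bar c,s\rangle=MT+\xi,\qquad T,\xi\in\mathbb Z,\quad|\xi|\le n^3.$$
A good attempt produces $c$ exactly when it draws $\bar c$, has $\eta'+\zeta=\xi$, and has $T\equiv i+J\Delta\pmod{K+\nu}$. Three estimates hold uniformly:
\begin{itemize}
\item Given $\nu$, the probability of drawing $\bar c$ is $q^{-n}=(1+o(1))(MK)^{-n}$.
\item If $|\eta'|\le n+2$, then $\varphi(\xi-\eta')=(1+o(1))\varphi(\xi)$.
\item For both values of $J$, $\sum_\nu\alpha_J(\nu)=(1+o(1))\,2D_1$.
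\end{itemize}
Consequently, for a positive function $\psi$ that does not depend on $J$,
\begin{equation}\label{eq:QJ}
Q_J(c)=(1+o(1))\,\psi(c)\,G_J(T),\qquad G_J(T)=\sum_{\nu,i}\alpha_J(\nu)\,\ind_{T\equiv i+J\Delta\ (\mathrm{mod}\ K+\nu)} .
\end{equation}

\noindent\emph{Counting.} On $\mathcal C$ we have $|T|\le(n+1)K/2+1$. So any representation $T=k(K+\nu)+i+J\Delta$ has $|k|\le n$, and hence $|k\nu+i+J\Delta|<K/2$. Thus $k$ is determined by writing $T=kK+j$ with $-K/2\le j<K/2$, and
$$G_J(T)=\sum_{|\nu|\le D_J}\alpha_J(\nu)\,\ind_{0\le j-J\Delta-k\nu<\omega}.$$
In particular, $G_J$ vanishes unless $j\in I_J(k)$, where
$$I_0(k)=\big[-|k|D_0,\ |k|D_0+\omega\big),\qquad I_1(k)=\big[\Delta-|k|D_1,\ \Delta+|k|D_1+\omega\big).$$
We claim that
\begin{equation}\label{eq:dom}
G_1(T)\le(1+1/n)\,G_0(T)\qquad\text{whenever }j\in I_0(k).
\end{equation}
If $k=0$, the two intervals are disjoint and $G_1=0$. Otherwise we may assume $k>0$, by the symmetry $\nu\mapsto-\nu$. The integers $\nu$ with $j-\omega<k\nu\le j$ form a run of length at least $\lfloor\omega/k\rfloor\ge n$. Because $j\in I_0(k)$, this run is neither wholly above $D_0$ nor wholly below $-D_0$. It therefore lies inside $[-D_0,D_0]$ or contains an endpoint, which has weight $\omega$. In both cases $G_0\ge\lfloor\omega/k\rfloor$. Since $G_1\le\lfloor\omega/k\rfloor+1$, the claim follows.

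\medskip\noindent\emph{The subgroup.} Let
$$H=\{c\in\mathcal C:\ |k|<k_1,\ \ j\ge|k|D_0+\omega\}.$$
Membership means that the integer $c_0-\langle\bar c,s\rangle$ lies in one of fewer than $2k_1$ disjoint intervals. Hence $H$ is the positivity set of a polynomial in $c$ of degree at most $4k_1=O(\sqrt n\log^2n)$. On $H$ we have $j\notin I_0(k)$, so $Q_0(H)=0$.

Suppose that $c\notin H$ and $Q_1(c)>0$. Then $j\in I_1(k)$, so $j\ge-|k|D_0$. Moreover $j<|k|D_0+\omega$. For $|k|<k_1$ this is because $c\notin H$, and for $|k|\ge k_1$ it is because $\Delta+|k|D_1\le|k|D_0$. So $j\in I_0(k)$, and \eqref{eq:QJ} and \eqref{eq:dom} give $Q_1(c)\le(1+o(1))Q_0(c)$.

Finally, if $Q_1(c)>0$ and $|k|\le k_0$, then $j\ge\Delta-k_0D_1\ge k_0D_0+\omega$, so $c\in H$. If $|k|>k_0$, then $|\langle\bar c,s\rangle|\ge(k_0-1)MK$. In an unconditioned attempt, the coordinates of $\bar c$ are independent and uniform given $\nu$, so $\E\langle\bar c,s\rangle^2=O(nM^2K^2)$. Markov's inequality gives $Q_1(H)\ge1-O(\lambda^{-2})$.
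\end{proof}

\subsection{5. Lower bound on $\Rp$}

Fix $\delta'<\delta$, and suppose that a polynomial-time learner has risk $r<V(\delta')$. We construct a distinguisher that contradicts Assumption~\ref{lwe}.

\medskip\noindent\emph{Reduction to two-point laws.} Consider the upper laws at $v$ with parameter $\delta'$. They are the probability measures on a compact set that satisfy one linear inequality. An extreme point of such a set is a point mass, or a two-point law for which the inequality is tight \cite{Winkler}. The same holds for lower laws. By the Krein--Milman theorem and continuity of $\ell^*$, there are a number $v$ and a finite mixture $\pi$ of such extreme laws at $v$ with $\ell^*(\pi)>r$.

We describe each component by effects $t_0,t_1$, a probability $p$ on $t_1$, and label means $z_0,z_1$, as follows.
\begin{itemize}
\item For a two-point upper law, let $t_0<t_1$ and $z_J=t_J-\delta'\beta(t_J)$.
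\item For a two-point lower law, let $t_0>t_1$ and $z_J=t_J+\delta'\beta(t_J)$.
\item For a point mass, let $t_0=t_1$, $p=0$ and $z_0=z_1=v$.
\end{itemize}
In all cases,
\begin{equation}\label{eq:mean}
(1-p)z_0+pz_1=v,\qquad |v-t_0|\le\delta'\beta(t_0),\qquad|z_J-t_J|\le\delta'\beta(t_J).
\end{equation}

\noindent\emph{The distinguisher.} Choose one component at random according to the mixture weights. To generate a unit, draw $J\sim\mathrm{Bernoulli}(p)$, obtain $c$ from the sampler of Lemma~\ref{lem:hide}, and draw a sign $Z$ with mean $z_J$. Let $X_0$ list all monomials in $c$ of degree at most $4k_1$, and form a simulated unit as in Step~3. Train the learner on such units, and obtain its action $a$ on the covariates of one more unit. With $J$ the bit of that test unit, output ``null'' with probability $\ell(a,t_J)/\bar\ell$.

Here $d=2^{O(\sqrt n\log^3n)}$ and $B=O(\sqrt n\log^3n)$. The number $N$ of units and the running time are therefore $2^{o(n^{2/3})}$. The finitely many probabilities involved can be stored to $n$ bits, which changes the law of the data by $e^{-\Omega(n)}$, and the loss can be tabulated to any fixed accuracy.

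\medskip\noindent\emph{Null samples.} Each $c$ is uniform and independent of its $J$. By \eqref{eq:mean}, the training labels have mean $v$ and are independent of the covariates, whichever component was chosen. So $a$ is independent of the component and of the test bit. Since $t_J$ has law $\pi$,
\begin{equation}\label{eq:null}
\E\,\ell(a,t_J)\ge\ell^*(\pi).
\end{equation}

\noindent\emph{Planted samples.} Fix the secret and the component, and replace the sampler's laws by $Q_0$ and $Q_1$. This costs $(N+1)e^{-\Omega(n)}=e^{-\Omega(n)}$ in total variation. Put $\tau=t_1$ on $H$ and $\tau=t_0$ elsewhere. Since $H$ is a halfspace in $X_0$, this is a monotone function of a linear score.

We check \eqref{eq:band}. On $H$ we have $J=1$ almost surely, so $g=z_1\in[t_1^-,t_1^+]$. Outside $H$, Lemma~\ref{lem:hide} gives
$$\Prob(J=1\mid c)=\frac{pQ_1(c)}{pQ_1(c)+(1-p)Q_0(c)}\le(1+o(1))\,p .$$
Thus $g$ lies between $z_0$ and $z_0+(1+o(1))(v-z_0)$. By \eqref{eq:mean}, for large $n$,
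$$|g-t_0|\le(1+o(1))\,\delta'\beta(t_0)\le\delta\beta(t_0).$$
Lemma~\ref{lem:sim} therefore applies. On the test unit, $t_J\ne\tau$ only if $J=1$ and $c\notin H$, which has probability $p\cdot o(1)$. Hence
\begin{equation}\label{eq:planted}
\E\,\ell(a,t_J)\le r+p\cdot o(1)+e^{-\Omega(n)} .
\end{equation}

Averaging over the secret and the component and comparing with \eqref{eq:null}, we obtain a constant advantage for all large $n$. This contradicts Assumption~\ref{lwe} and proves (c). \qed

\section{Proof of Theorem 2}

We may assume $\varepsilon<1$ and clip all predictions to $[-L,L]$. Use Step~5 with $\delta'=(1-\varepsilon/2)\delta$, $\rho'=\delta'\beta$, and the single component
$$t_0=-L,\qquad t_1=L,\qquad p=\rho'/L,\qquad z_J=t_J-\rho',\qquad v=-L+\rho'.$$
This satisfies \eqref{eq:mean}. The $o(1)$ terms in Step~5 come from Lemma~\ref{lem:hide} and do not depend on $p$, $\delta$ or $\beta$. So \eqref{eq:null} and \eqref{eq:planted} remain valid when these parameters vary with $d$. Here
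$$\ell^*(\pi)=4L^2p(1-p)=4\rho'(L-\rho')\ge(1-\varepsilon/2)\,4\rho(L-\rho).$$
If $r\le(1-\varepsilon)\,4\rho(L-\rho)$, the advantage is at least
$$\big(\varepsilon\rho L-o(\rho)-e^{-\Omega(n)}\big)/\bar\ell .$$
Since $\rho\ge d^{-c}=2^{-o(n^{2/3})}$, this exceeds $2^{-n^{2/3}}$ for all large $n$. \qed

\section{Proof of the Corollaries}

\subsection{1. Squared and absolute loss}

A law in $\mathcal S_v$ is supported on an interval of length at most $2\rho$, and $\mathcal S_0$ contains the uniform law on $\{-\rho,\rho\}$. So $S=\rho^2$ for squared loss and $S=\rho$ for absolute loss.

An upper law at $v$ satisfies $t\ge v-\rho$ almost surely and $\E\,t\le v+\rho$. Clipping $v$ to $[-(L-\rho),L-\rho]$ preserves both upper and lower laws, so we assume that $v$ lies in this interval. Under an upper law, $|t-v|\le t-v+2\rho$, so $\E|t-v|\le3\rho$. Lower laws are symmetric, and hence $V\le3\rho$ for absolute loss.

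For squared loss, predict $a=v-\rho v/(L-\rho)$. Bound $(t-a)^2$ by its chord on $[v-\rho,L]$. The worst upper law is then either the point mass at $v-\rho$ or the law on $\{v-\rho,L\}$ with mean $v+\rho$. The first has loss at most $4\rho^2\le4\rho(L-\rho)$. The second has loss
$$2\rho(L-v-\rho)+\rho^2\Big(1+\frac{v}{L-\rho}\Big)^2 .$$
This is convex in $v$ and equals $4\rho(L-\rho)$ and $4\rho^2$ at the two endpoints. Lower laws are symmetric, so $V\le4\rho(L-\rho)$. The law on $\{-L,L\}$ with mass $\rho/L$ at $L$ is an upper law at $-L+\rho$ and has variance $4\rho(L-\rho)$. So equality holds. The formula is continuous in $\delta$, and Theorem~\ref{thm:main} gives Corollary~\ref{cor:mse}. \qed

\subsection{2. Positive, neutral and negative effects}

The intervals $[t^-,t^+]$ are $\{-1\}$, $[-\delta,\delta]$ and $\{1\}$. They are disjoint, so each $\mathcal S_v$ contains only point masses, and $S=0$. For $|v|>\delta$, the set $\mathcal K_v$ is empty or consists of one point mass.

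Let $|v|\le\delta$, and write $\pi_\pm$ for the masses at $\pm1$. The upper laws have $\pi_-=0$ and $\pi_+\le(\delta+v)/(1+\delta)$. The lower laws have $\pi_+=0$ and $\pi_-\le(\delta-v)/(1+\delta)$. As $v$ varies, these two bounds range over all nonnegative pairs with sum $\chi:=2\delta/(1+\delta)=1-1/\Gamma$. By the Cauchy--Schwarz inequality, every mixture satisfies
\begin{equation}\label{eq:region}
\sqrt{\pi_+}+\sqrt{\pi_-}\le\sqrt\chi .
\end{equation}
Conversely, every such pair arises by mixing with weights proportional to $\sqrt{\pi_+}$ and $\sqrt{\pi_-}$.

The loss $l_{0-1}$ distinguishes only five ranges of predictions, so it has a finite action set. The best ranges are $(0,1)$ and $(-1,0)$, which give $\ell^*(\pi)=\min(\pi_+,\pi_-)$. Its maximum under \eqref{eq:region} is $\chi/4$.

For misclassification, assume $\pi_+=z^2\ge\pi_-$ with $z\ge0$. Then $\ell^*(\pi)=\min(z^2+\pi_-,\,1-z^2)$, and it is best to take $\sqrt{\pi_-}=\min(z,\sqrt\chi-z)$. The first argument of the minimum is then increasing in $z\in[0,\sqrt\chi]$, and the second is decreasing. If $\chi\le1/2$, the maximum is $\chi$, attained at $z=\sqrt\chi$. Otherwise it is attained where the two arguments agree:
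$$2z^2+(\sqrt\chi-z)^2=1,\qquad\text{that is,}\qquad z=\frac{\sqrt\chi+\sqrt{3-2\chi}}{3}.$$
The value $1-z^2$ is the stated formula. Both formulas are continuous in $\delta$, and Theorem~\ref{thm:main} gives Corollary~\ref{cor:gr}. \qed

\section{Proof of Generalization Bound}

We first analyze one audit. Expectations are conditional on the cell, and $\hat\E$ denotes the average over all $m$ units given to the audit.

\subsection{1. Few units are deleted}

A remaining unit lies outside $E$ exactly when its leverage $\bar x^\top\Sigma^{\dagger}\bar x$ exceeds $\Lambda/m$. Deleting it either lowers the rank of $\Sigma$, or multiplies the product of the nonzero eigenvalues of $\Sigma$ by one minus the leverage. That product is a positive integer, because up to sign it is a coefficient of the characteristic polynomial. It is at most $(m\bar d\,4^B)^{\bar d}$. Summing over the possible ranks, the number of deletions is at most
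$$\bar d+\frac m\Lambda\,\bar d^{\,2}\ln(m\bar d\,4^B)\le\kappa m,$$
provided $m\ge2\bar d/\kappa$. The set $E$ only shrinks, so the remaining units are exactly the original units that lie in the final $E$.

\subsection{2. The audit is correct}

Write $\phi_\theta=\langle\theta,\bar x\rangle\ind_E$. By the definition of $E$, $|\phi_\theta|\le\|\theta\|_E$ everywhere. Each possible $E$ is the intersection of an affine subspace with a quadratic sublevel set. Hence the classes of functions $\ind_E$, $|\phi_\theta|$ and $(Z-v)\phi_\theta$, over all $E$ and all $\|\theta\|_E\le1$, are bounded and have pseudo-dimension $O(d^2)$. By uniform convergence, all their empirical means are within $\gamma$ of their expectations, except with probability $\epsilon_0$, once $m\ge C(d^2+\log(1/\epsilon_0))/\gamma^2$ for a universal constant $C$. Assume that this event holds.

By the Cauchy--Schwarz inequality, the maximum of $\hat\E[(Z-v)\phi_\theta]=\theta^\top\Sigma\hat\theta/m$ over $\|\theta\|_E\le1$ is $(\hat\theta^\top\Sigma\hat\theta/(\Lambda m))^{1/2}$. It is attained in the direction of $\hat\theta$. If the cell does not pass, this maximum exceeds $4\gamma$. The returned function then has empirical correlation at least $2\gamma$, so
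\begin{equation}\label{eq:progress}
|\phi|\le1,\qquad\E[(Z-v)\phi]\ge\gamma .
\end{equation}

Suppose that the cell passes, and let $\|\theta\|_E=1$. Then $|\E[(Z-v)\phi_\theta]|\le5\gamma$. Also $\hat\E|\phi_\theta|\ge\hat\E\phi_\theta^2=1/\Lambda$, so $\E|\phi_\theta|\ge1/\Lambda-\gamma\ge5\gamma/\kappa$. If instead $\|\theta\|_E=0$, then $\phi_\theta=0$. By homogeneity, \eqref{eq:cert} holds with $A_v=\{f=v\}\cap E$. This set has conditional probability at least $1-\kappa-\gamma\ge1-2\kappa$.

\subsection{3. The main loop stops}

In each round, by Chernoff bounds and except with probability $|\mathcal G|e^{-\Omega(m)}$, every cell of probability at least $\kappa/|\mathcal G|$ is audited, and every audited cell has probability at least $\kappa/(4|\mathcal G|)$. The units in an audit are independent draws from the cell, because each round uses fresh data.

By \eqref{eq:progress}, replacing $v$ by $v+\gamma\phi$ lowers the conditional squared error by at least $\gamma^2$. Clipping to $[-2,2]$ does not raise it, since $|Z|\le2$. Rounding moves a prediction by at most $\gamma^2/16$ and so raises the squared error by at most $\gamma^2/2$. Each update thus lowers $\E(Z-f(X))^2$ by at least $\kappa\gamma^2/(8|\mathcal G|)$. The initial value is at most $4$, so there are at most $32|\mathcal G|/(\kappa\gamma^2)$ updates, and the loop ends with all audited cells passing. The unaudited cells have total probability at most $\kappa$, and we take $A_v=\emptyset$ for them. The sets $A_v$ then have total probability at least $1-3\kappa$.

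The total number of audits is polynomial in $1/\gamma$, and $1/\gamma$ grows only logarithmically with $m$. So a sufficiently large $m=\mathrm{poly}(d,B,1/\kappa)$ meets all the requirements and makes the total failure probability at most $\kappa$. Every operation is rational linear algebra on numbers of polynomial length, which proves the bound on the running time.

For the second statement, take $\gamma=\kappa^2/3$. Let the audit return any $\phi=\pm\ind_H$ with $\hat\E[(Z-v)\phi]\ge2\gamma$, and pass if there is none. Halfspaces have VC dimension $O(d)$, so $m=\mathrm{poly}(d,1/\kappa)$ gives uniform accuracy $\gamma$. A returned function then satisfies \eqref{eq:progress}, and a passing cell satisfies \eqref{eq:cert2}. The analysis of the loop is unchanged. \qed

\end{document}
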